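# DERGMs mix rapidly: polynomial-time MCMC for degeneracy-restricted random graph models at every edge density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential random graph models (ERGMs) are fitted with a Markov chain that toggles one edge at a time, and this chain can need exponentially many steps. Karwa, Petrović and Bajić proposed restricting the support to $k$-degenerate graphs, and reported from experiments that the resulting models, called DERGMs, are computationally tractable. To our knowledge, no polynomial mixing bound was known for any $k\ge2$, even for the uniform distribution.

We prove that, for every fixed $k$, the chain mixes in polynomial time from every starting graph. The bound is uniform over edge parameters that take the model from the empty graph to edge-maximal graphs. It allows any bounded nonnegative weight on triangles or on geometrically weighted shared partners, with no high-temperature condition. As a consequence, the edge-triangle likelihood can be approximated and maximized in polynomial time. In contrast, every fixed positive two-star weight makes the chain exponentially slow. The proof encodes $k$-degenerate graphs by the runs of a stack, whose height satisfies a weak form of log-concavity.

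## 1. Introduction

Exponential random graph models are the standard parametric models for networks with dependent edges. They are simulated and fitted with a Markov chain that adds or deletes one edge per step, and this procedure often fails. A model that rewards triangles may put nearly all of its mass on almost empty or almost complete graphs (Handcock, 2003; Schweinberger, 2011; Chatterjee and Diaconis, 2013). Bhamidi, Bresler and Sly (2011) proved that the chain needs $e^{\Omega(n)}$ steps in a whole parameter region of the edge-triangle model.

One response is to change the statistics (Snijders et al., 2006). Karwa, Petrović and Bajić (2022) instead shrink the sample space to graphs of bounded degeneracy. They show that edge and triangle counts become stable, and they exhibit networks on which estimation converges only after the restriction. They do not bound the convergence time of their chain. A good bound is not evident, since a global constraint can create bottlenecks of its own.

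Earlier results do not settle the question. For $k=1$ the support is the set of forests, and the model without interactions falls under the matroid theory of Anari et al. (2019). For $k\ge2$ the support is not a matroid. Ding and Mossel (2014) proved rapid mixing on monotone subsets of the cube that have inverse polynomial density, and showed that smaller ones can mix exponentially slowly; see also Chen and Peres (2026). The $k$-degenerate graphs have density $e^{-\Theta(n^2)}$. The samplers of Bauer, Krug and Wagner (2010) produce graphs with a prescribed degeneracy ordering, which is a different distribution. Van Koevering, Benson and Kleinberg (2021) give a chain with uniform stationary law on graphs with a given core sequence, without a polynomial mixing bound. Fang, Liu and Wang (2026) study mixing under another restriction, the two-star model with a fixed number of edges.

**Definition 1** (Lick and White, 1970). A graph is *$k$-degenerate* if each nonempty subgraph has a vertex of degree at most $k$. Equivalently, its vertices can be ordered so that each has at most $k$ earlier neighbors. Let $\mathcal G_{n,k}$ be the set of such simple graphs on $[n]$.

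This set is closed under edge deletion. Its members have $e(g)\le kn$ edges and $\triangle(g)\le k^2n$ triangles. Write $\mathrm{sp}_g(uv)$ for the number of common neighbors of $u$ and $v$.

**Definition 2.** A function $H$ on $\mathcal G_{n,k}$ is a *transitivity term of size $A$* if it vanishes on the empty graph and
$$0\le H(g)-H(g-uv)\le A\,\mathrm{sp}_g(uv)\qquad\text{for every edge }uv\text{ of }g.$$

In particular $0\le H\le A\triangle$.

**Examples.** The term $\theta_2\triangle$ qualifies when $0\le\theta_2\le A$. So does $\theta_2\sum_{uv\in g}\phi(\mathrm{sp}_g(uv))$ when $0\le\theta_2\le A/3$, $\phi(0)=0$, and the increments of $\phi$ lie in $[0,1]$. This includes the geometrically weighted edgewise shared partner statistic.

**Definition 3.** Put $\lambda=e^{\theta_1}$. The *DERGM* with edge parameter $\theta_1$ and term $H$ is
$$\mu(g)=\lambda^{e(g)}e^{H(g)}/Z,\qquad g\in\mathcal G_{n,k}.$$
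For $H=0$ we write $\mu_0$ and $Z_0$ and speak of the *edge DERGM*. The *toggle chain* picks a uniform pair of vertices and toggles it to obtain $g'$. If $g'\in\mathcal G_{n,k}$, it moves there with probability $\frac12\min\{1,\mu(g')/\mu(g)\}$. Otherwise it stays at $g$.

**Remark 1.** We allow any $|\theta_1|\le A\log n$. Already for $A=3$, the edge DERGM is empty with high probability at one end of this range and edge-maximal at the other. The range contains the threshold at which the restriction starts to bind (Pittel, Spencer and Wormald, 1996). Uniformity in $\theta_1$ matters in applications: the two largest networks fitted by Karwa, Petrović and Bajić have $\hat\theta_1$ close to $-\log n$.

Section 2 states the mixing theorem and reduces it to the edge DERGM. Section 3 gives consequences for estimation and shows that the theorem fails for two-stars. Sections 4 and 5 treat the edge DERGM, which is the main difficulty.

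We borrow several general ideas. Comparison along paths goes back to Jerrum and Sinclair (1989), martingale proofs of spectral gaps to Lu and Yau (1993), and our switchings are in the style of McKay and Wormald (1990). Read backwards, our stack construction is a version of the half-edge peeling of Janson and Luczak (2007). It is also related to Prüfer's code and to the lattice paths of Elvey Price, Fang and Wallner (2021).

## 2. Rapid mixing of DERGMs

**Theorem 1** (Rapid mixing). *For every $k\ge1$ and $A\ge1$ there is $C=C(k,A)$ with the following property. Let $n\ge2$, let $|\theta_1|\le A\log n$, and let $H$ be a transitivity term of size $A$. Then the toggle chain has spectral gap at least $n^{-C}$. From every starting graph, it is within total variation distance $\epsilon\in(0,1)$ of $\mu$ after $n^C\log(2/\epsilon)$ steps.*

The slow parameters of Bhamidi, Bresler and Sly have $\theta_1$ fixed and $\theta_2>0$ of order $1/n$. Theorem 1 covers all of them, so at these parameters the restriction turns exponential mixing into polynomial mixing.

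**Order notation.** Constants depend only on $k$ and $A$. We write $x\preceq y$ for $x\le n^{O(1)}y$. We may assume that $n$ is large, since for bounded $n$ the chain is irreducible with weights bounded above and below. Put
$$\mathcal E_\mu(f)=\sum_{\{g,g'\}}\min\{\mu(g),\mu(g')\}\,\big(f(g)-f(g')\big)^2,$$
summed over pairs in $\mathcal G_{n,k}$ that differ in one edge.

The toggle chain is lazy and reversible, with Dirichlet form $\mathcal E_\mu/(n(n-1))$. The mixing time of such a chain is at most $\log(1/(\epsilon\min\mu))$ divided by its spectral gap (Levin and Peres, 2017, Chapter 12). Here $\log(1/\min\mu)\preceq1$. So it suffices to prove
$$\operatorname{Var}_\mu f\preceq\mathcal E_\mu(f)\qquad\text{for all }f.\tag{1}$$
Inequality (1) also covers every lazy Metropolis–Hastings chain that proposes each toggle with probability at least $n^{-2}$, such as the tie-no-tie chain.

**Theorem 2** (The edge DERGM). *Inequality (1) holds for $\mu_0$.*

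We prove Theorem 2 in Sections 4 and 5. The rest of this section deduces Theorem 1 from it.

### 2.1 Routes and spare vertices

A *$\mu$-route* is a random sequence $X_0,\dots,X_L$ in $\mathcal G_{n,k}$ such that:

- $L\preceq1$;
- consecutive graphs differ in at most one edge;
- each graph $g$ is visited with probability $\preceq\mu(g)$.

We allow the law of the sequence to have total mass less than one.

**Lemma 1.** *Every $\mu$-route satisfies $\mathbb E\,(f(X_0)-f(X_L))^2\preceq\mathcal E_\mu(f)$.*

*Proof.* The square is at most $L^2\sum(f(g)-f(g'))^2$, summed over the pairs traversed. A given pair is traversed with probability $\preceq\min\{\mu(g),\mu(g')\}$. ∎

For $V\subseteq[n]$, let $\mathcal G(V)$ be the set of graphs in $\mathcal G_{n,k}$ with all edges inside $V$. The next lemma lets us set aside a bounded number of isolated vertices.

**Lemma 2.** *Let $q=O(1)$. For every $f$ and every real $\gamma$,*
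$$\mathbb E_\mu(f-\gamma)^2\preceq\mathcal E_\mu(f)+\max_{|V|=n-q}\ \sum_{g\in\mathcal G(V)}\mu(g)\,(f(g)-\gamma)^2 .$$
*In particular, $1\preceq\max_{|V|=n-q}\mu(\mathcal G(V))$.*

*Proof.* Draw a graph from $\mu$. Repeat $q$ times: pick a new vertex of degree at most $k$ and delete its edges one at a time. At most $kq$ edges are deleted, and each lies in fewer than $k$ triangles when it is deleted. Hence a visited graph $g$ comes from $n^{O(1)}$ starting graphs, each of mass $\preceq\mu(g)$. This is a $\mu$-route, and it ends in one of at most $n^q$ sets $\mathcal G(V)$. Apply Lemma 1. For the last statement take $f=1$ and $\gamma=0$. ∎

### 2.2 Removing triangles

Fix a partition $[n]=V\cup Q$. To *peel* a graph, repeatedly delete the smallest vertex of $V$ whose current degree is at most $k$. Let $\mathcal P$ be the set of graphs with no edge inside $Q$ whose peeling deletes all of $V$. Degrees only fall, so membership does not depend on the order in which eligible vertices are deleted. Clearly $\mathcal G(V)\subseteq\mathcal P\subseteq\mathcal G_{n,k}$.

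Call $w$ a *late neighbor* of $v\in V$ if the edge $vw$ is present at some moment of the peeling at which $v$ has degree at most $k+1$. Each vertex has at most $k+1$ late neighbors.

**Lemma 3.** *Let $g\in\mathcal P$. The vertices of any triangle inside $V$ can be named $a,b,c$ so that:*

1. *in $g$, both $b$ and $c$ are late neighbors of $a$;*
2. *for each $r\in Q$ not adjacent to $a$, the graph $g'=g-ac+ar$ lies in $\mathcal P$;*
3. *in $g'$, the vertex $b$ is a late neighbor of $a$, and $c$ is a late neighbor of $b$.*

*Proof.* Passing to $g'$ lowers the degree of $c$ by one and changes no other degree in $V$. Peel $g$.

Suppose first that at some moment all three vertices are present and have degree at most $k+1$. Take the first such moment. Let $c$ be a vertex of the triangle that had degree at least $k+2$ at all earlier moments, and name the other two arbitrarily. The peelings of $g$ and $g'$ agree up to this moment, which gives (1) and (3). In $g'$ we may now delete $c$, then $b$, then $a$. What remains is a subgraph of $g$, so $g'\in\mathcal P$.

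Otherwise, let $a$ be the first of the three to be deleted. Just before that deletion, one of the other two has degree at least $k+2$. Call it $c$; if both do, let $c$ be the one deleted later. The peelings of $g$ and $g'$ agree until $a$ is deleted, and afterwards the graphs coincide. This gives (1), (2) and the first part of (3). Finally, either $b$ has degree at most $k+1$ just before $a$ is deleted, or $c$ is still present when $b$ is deleted. In both cases $c$ is a late neighbor of $b$. ∎

*Proof of Theorem 1, given Theorem 2.* Put $K=12k$ and $q=k+\lceil2(k+1)^2e^{AK}\rceil$, and let $|Q|=q$. Write $g[V]$ for $g$ without its edges at $Q$, and put $\tau(g)=\triangle(g[V])$.

For each triangle of $g[V]$ fix a naming as in Lemma 3. Call the triangle *good* if $ac$ lies in at most $K$ triangles of $g[V]$. At most $3\tau(g)/K$ edges lie in more than $K$ such triangles. By part (1), each edge plays the role of $ac$ for at most $2k$ triangles. Hence at least half of the triangles are good.

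Start at $Y_0=g\in\mathcal G(V)$ with probability $\mu(g)$. While $\tau(Y_j)>0$, choose a uniform good triangle and a uniform $r\in Q$ not adjacent to $a$. Delete $ac$ and then add $ar$, to obtain $Y_{j+1}$. There are at least $q-k$ choices for $r$.

Suppose that $Y_j=g$. Then $g$ has exactly $j$ edges at $Q$. By part (3), the last switch is determined by one of these edges and by two choices of a late neighbor. So at most $j!\,(k+1)^{2j}$ histories lead to $g$.

Along each such history $\tau(Y_i)\ge j-i$, because $\tau$ falls at every switch. Given its starting graph, the history therefore has probability at most $(2/(q-k))^j/j!$. The starting graph has $e(g)$ edges, and its value of $H$ is at most $H(g[V])+AKj$. By the choice of $q$,
$$\mathbb P(Y_j=g)\le\lambda^{e(g)}e^{H(g[V])}/Z.\tag{2}$$

Since $H$ is increasing, the right side is at most $\mu(g)$. A graph $g$ in the middle of a switch is followed by some $g+ar$. By (2), it is visited with probability at most $n^2\lambda\,\mu(g)$. There are at most $kn$ switches, so the process is a $\mu$-route.

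Its last graph $Y$ has $\tau(Y)=0$, and hence $H(Y[V])=0$. Thus (2) gives
$$\mathbb P(Y=g)\le(Z_0/Z)\,\mu_0(g).\tag{3}$$
Take $\gamma=\mathbb E_{\mu_0}f$. Lemma 1, (3) and Theorem 2 yield
$$\sum_{g\in\mathcal G(V)}\mu(g)(f(g)-\gamma)^2\preceq\mathcal E_\mu(f)+\frac{Z_0}{Z}\operatorname{Var}_{\mu_0}f\preceq\mathcal E_\mu(f)+\frac{Z_0}{Z}\,\mathcal E_{\mu_0}(f).$$
The last term is at most $\mathcal E_\mu(f)$, because $H\ge0$. This holds for every $V$ of size $n-q$, so Lemma 2 gives (1). ∎

Summing (3) over $g$ gives $\mu(\mathcal G(V))\le Z_0/Z$. By Lemma 2, it follows that
$$Z\preceq Z_0.\tag{4}$$

## 3. Maximum likelihood estimation and model behavior

Let $c_k(\theta)$ be the normalizing constant of the edge-triangle DERGM. In the next result the triangle parameter may have either sign.

**Corollary 1** (Polynomial-time likelihood). *Fix $k$ and $A$, and consider the box $|\theta_1|\le A\log n$, $|\theta_2|\le A$. There are randomized algorithms, running in time polynomial in $n$ and $1/\epsilon$ and succeeding with probability at least $3/4$, that:*

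1. *compute $\log c_k(\theta)$ to within $\epsilon$ at any point of the box;*
2. *for an observed graph in $\mathcal G_{n,k}$, find a point whose log-likelihood is within $\epsilon$ of the maximum over the box.*

*Proof.* Assume $A\ge3$. At $\theta=(-3\log n,0)$, the quantity $1/c_k(\theta)$ is the probability of the empty graph. It is at least $1/2$, so it can be estimated by sampling.

Move to any point with $\theta_2\ge0$ in steps of size at most $1/n$. Edge and triangle counts are $O(n)$, so each ratio of consecutive normalizing constants is the mean of a variable lying between two positive constants. Theorem 1 supplies samples to estimate these means.

For $\theta_2<0$, write $c_k(\theta)=Z_0\,\mathbb E_{\mu_0}e^{\theta_2\triangle}$. The variable lies in $[0,1]$. By Jensen's inequality and (4), its mean is at least $1/\mathbb E_{\mu_0}e^{|\theta_2|\triangle}\ge n^{-O(1)}$. So polynomially many samples suffice here too.

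The log-likelihood is $O(n)$-Lipschitz. A grid search, using medians of repeated estimates, gives the second algorithm. ∎

A familiar symptom of model degeneracy is an edge count with two modes and an exponentially deep valley between them. This cannot occur here.

**Corollary 2.** *Under the hypotheses of Theorem 1, every integer $m$ satisfies*
$$\mu(e<m)\,\mu(e>m)\preceq\mu(e=m).$$

*Proof.* Apply (1) to the indicator of $\{e\le m\}$, for which $\mathcal E_\mu\le n^2\mu(e=m)$. ∎

Some condition on the statistics is necessary. Karwa, Petrović and Bajić list two-stars among the statistics that the restriction stabilizes. However, a star is $1$-degenerate and has of order $n^2$ two-stars, and this creates a bottleneck.

**Proposition 1** (Two-stars mix slowly). *Fix $k\ge1$ and $\theta_2>0$. Let $|\theta_1|\le A\log n$ and $H(g)=\theta_2\sum_v\binom{d_v}2$, where $d_v$ is the degree of $v$. Then the toggle chain has spectral gap $e^{-\Omega(n^2)}$.*

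*Proof.* Let $U$ be the set of vertices of degree above $n^{2/3}$. Then $|U|\le2kn^{1/3}$, so
$$\sum_{v\in U}d_v\le kn+o(n),\qquad\sum_{v\notin U}d_v^2=o(n^2).$$
It follows that $\sum d_v^2\le(k-\frac14+o(1))n^2$ if some degree equals $\lceil n/2\rceil$, and also if all degrees are below $n/2$. The graph $K_{k,n-k}$ has $\sum d_v^2=(k+o(1))n^2$. There are only $e^{O(n\log n)}$ graphs in $\mathcal G_{n,k}$, so both events have probability $e^{-\Omega(n^2)}$.

By symmetry, the event $\{d_1\ge n/2\}$ therefore has probability between $1/(2n)$ and $4k/n$. The chain can leave it only when $d_1=\lceil n/2\rceil$. Use its indicator as a test function. ∎

## 4. A stack construction for $\mathcal G_{n,k}$

A $k$-degenerate graph has many degeneracy orderings, and their number varies greatly from graph to graph. This section gives a construction in which every simple $k$-degenerate graph has the same number of descriptions. We then prove a variance bound for a random description.

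### 4.1 Runs

Let $V$ be a set of $N\le n$ vertices and let $R$ be a disjoint set of *roots*. We use a stack of *tokens*, each named by an element of $V\cup R$. A token stands for a half-edge waiting to be joined.

**Definition 4.** A *run* consists of an ordering $v_1,\dots,v_N$ of $V$ and steps $0,\dots,S$, where $S=(k+2)N$. Step $0$ pushes a word over $R$ onto the empty stack. Then, for $i=1,\dots,N$, round $i$ has the following steps.

- First come $k$ *slot steps*, each a pop or an insertion. A *pop* removes the top token and joins $v_i$ to its name by an edge. An *insertion* pushes a token named $v_i$ and exchanges it with the token at a chosen position, possibly itself.
- The *key step* pushes a token named $v_i$.
- The *word step* pushes a possibly empty word over $R\cup\{v_1,\dots,v_i\}$.

Tokens pushed in step $0$ or in a word step are *plain*. The *output* is the resulting multigraph $M$, together with the word $\xi$ left on the stack. We write $e(\omega)$ for the number of edges made by a run $\omega$.

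A *patched run* has one extra operation between two steps. It either discards at most two top tokens or pushes at most two plain root tokens. The *patch data* are the place of the patch, the stack sizes before and after it, and the discarded names. An ordinary run counts as a patched run with a trivial patch.

**Lemma 4.**

1. *At most $k!^N$ patched runs have given patch data and given output $(M,\xi)$.*
2. *Let $M$ be a simple $k$-degenerate graph on $V$, and let $\xi$ contain each element of $V$ at least $k+1$ times. Then exactly $k!^N$ runs have output $(M,\xi)$.*

*Proof.* Define the *load* of $v\in V$ as its degree, with loops counted twice, plus the number of its tokens that are on the stack or have been discarded. Each slot step of $v$ raises its load by one. The key step raises it to $k+1$, and each plain token named $v$ raises it by one more. Nothing else changes it.

(1) Undo the run. In a word step, remove top tokens until the top token names a vertex $v$ of load $k+1$. This token is the key, so $v$ is the vertex of the current round. Remove it.

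Each slot step is then undone in one of two ways. We either delete an edge $vw$ and push $w$, or exchange a token named $v$ with the top token and remove it. The number of choices is at most the current load of $v$. This gives at most $k!$ choices per round. The patch data allow us to undo the patch. They also tell us where to stop if a word step directly follows it.

(2) Apply the same procedure to $(M,\xi)$. Every remaining vertex keeps load at least $k+1$ until its own round is undone. If any vertices remain, one of them has degree at most $k$, and so has a token on the stack. Thus the procedure never gets stuck, and it ends with a word over $R$. Since $M$ is simple, each round offers exactly $k!$ choices, and different choices give different runs. ∎

### 4.2 The height of the stack

Call $W:\mathbb Z\to[0,\infty)$ *regular* if it is nondecreasing, vanishes on negative integers, has $W(1)>0$, and satisfies
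$$W(\ell)\,W(\ell+3)\le W(\ell+1)\,W(\ell+2)\qquad\text{for all }\ell.\tag{5}$$
Condition (5) says that $W(\ell+2)/W(\ell)$ is nonincreasing. It is weaker than log-concavity, and is familiar from the minors of Hurwitz matrices (Kemperman, 1982).

Let $\kappa(W)$ be the supremum of $W(\ell+1)/W(\ell)$ over the support. By (5), it is attained at one of the first two points of the support.

An insertion that brings the stack to size $\ell$ has $\ell$ possible positions. The resulting recursion need not preserve (5). The key observation is that two extra positions, used selectively, repair it.

**Lemma 5.** *Let $W$ be regular.*

1. *There is a nondecreasing integer sequence $(b_\ell)_{\ell\ge0}$ with $\ell\le b_\ell\le\ell+2$ such that*
$$W'(\ell)=\lambda W(\ell+1)+b_\ell W(\ell-1)\qquad(\ell\ge0)$$
*is regular when extended by zero. Moreover $W'(0)>0$ and $\kappa(W')\le\kappa(W)+4/\lambda$.*
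2. *For $a\ge1$, the sequence $W'(\ell)=\sum_{j\le\ell}a^{\ell-j}W(j)$ is regular, and $\kappa(W')\le\kappa(W)+a$.*

*Proof.* (1) For $\ell\ge0$ put
$$u_\ell=\lambda W(\ell+1)/W(\ell-1)\in(0,\infty].$$
This sequence is nonincreasing, and it is finite for $\ell\ge2$. Call $j$ a *break* if $u_j=\infty$ or $u_j>u_{j+1}+2$. Note that $0$ is a break.

At each break $j$ set $b_j=2\lceil j/2\rceil$. If $j<j'$ are consecutive breaks, set
$$b_\ell=\min\big\{\,b_j+2\lceil(\ell-j)/2\rceil,\ b_{j'}\big\}\qquad(j\le\ell\le j').$$
This agrees with the values at $j$ and $j'$. After the last break, omit the second entry of the minimum. Then $\ell\le b_\ell\le\ell+2$, and all increments are $0$ or $2$. Also, if $b_{\ell+1}=b_\ell+2$ and $\ell$ is not a break, then $\ell-j$ is even and positive. In that case $\ell-1$ is not a break, and
$$u_{\ell-1}\le u_\ell+2,\qquad b_{\ell-2}+2=b_{\ell-1}=b_\ell.\tag{6}$$

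Clearly $W'$ is nondecreasing and $W'(0)>0$. For $\ell\ge2$, put $y=W(\ell)/W(\ell-1)$. Then $W'(\ell-1)/W'(\ell-2)=y\alpha$ and $W'(\ell+1)/W'(\ell)=y\beta$, where
$$\alpha=\frac{1+b_{\ell-1}/u_{\ell-1}}{1+b_{\ell-2}/u_{\ell-2}},\qquad\beta=\frac{u_{\ell+1}+b_{\ell+1}}{u_\ell+b_\ell}.$$
So (5) for $W'$ amounts to $\beta\le\alpha$. We always have $\alpha\ge1$. If $b_{\ell+1}=b_\ell$ or $\ell$ is a break, then $\beta\le1$. Otherwise (6) applies, and $u_{\ell-2}\ge u_{\ell-1}$ gives
$$\alpha\ge1+\frac2{u_{\ell-1}+b_{\ell-2}}\ge1+\frac2{u_\ell+b_\ell}\ge\beta .$$
Finally, for $\ell\in\{0,1\}$ we have $W'(\ell+1)\le(\lambda\kappa(W)+4)\,W(\ell+1)$ and $W'(\ell)\ge\lambda W(\ell+1)$. This bounds $\kappa(W')$.

(2) The identity $W'(\ell+1)=aW'(\ell)+W(\ell+1)$ gives monotonicity and the bound on $\kappa$. For $\ell$ in the support, put $\rho=W(\ell+3)/W(\ell+1)$. Then $W(j+2)\ge\rho W(j)$ for all $j\le\ell$, so $W'(\ell+2)\ge\rho W'(\ell)$. Hence
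$$\frac{W'(\ell+3)}{W'(\ell+2)}=a+\frac{W(\ell+3)}{W'(\ell+2)}\le a+\frac{W(\ell+1)}{W'(\ell)}=\frac{W'(\ell+1)}{W'(\ell)}.\qquad∎$$

Now take a single root, $R=\{o\}$, and put $T=n^2$. The *height* of a stack is its size minus two.

Let $W_0(\ell)=1$ for $\ell\ge0$ and $W_0(\ell)=0$ otherwise. Obtain $W_t$ from $W_{t-1}$ as follows.

- At a slot step, apply Lemma 5(1), and call the resulting sequence $b^{(t)}$.
- At a key step, put $W_t(\ell)=W_{t-1}(\ell-1)$.
- At the word step of round $i$, apply Lemma 5(2) with $a=i+1$.

A key step follows a slot step, so every $W_t$ is regular. The bounds on $\kappa$ add up to give
$$\kappa(W_t)\preceq1.\tag{7}$$

A *reference run* is a run with root set $\{o\}$ that meets two conditions:

- its heights $\ell_0,\dots,\ell_S$ after the steps are nonnegative, with $\ell_S=T$;
- an insertion at step $t$ uses one of the top $b^{(t)}_{\ell_t}$ positions.

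Give each reference run the weight $\lambda^{e(\omega)}$. For a fixed ordering, $W_t(\ell)$ is the total weight of the possible steps $0,\dots,t$ that end at height $\ell$. So the total weight is $Z^*=N!\,W_S(T)$. Let $\nu$ be the normalized law.

Under $\nu$ the ordering is uniform. Given the ordering and the heights, the letters and insertion positions are independent and uniform. The heights, read backwards, form a Markov chain. From $\ell_t=\ell$ it moves as follows, where $u$ is computed from $W_{t-1}$ and $b=b^{(t)}$.

- At a slot step it moves to $\ell-1$ with probability $b_\ell/(u_\ell+b_\ell)$, and otherwise to $\ell+1$.
- At a key step it moves to $\ell-1$.
- At a word step it moves to $j\le\ell$ with probability proportional to $a^{-j}W_{t-1}(j)$.

All heights are at most $T+kN$.

**Lemma 6.** *Two copies of the backward chain that are within distance $2$ at some time have a Markovian coupling under which they remain within distance $2$.*

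*Proof.* Let $\ell\le\ell'\le\ell+2$. Equal states move together, and key steps are trivial.

At a slot step, the probability of moving down is nondecreasing in the height. So we can arrange that the copies move in the same direction, or else that the lower moves up and the upper moves down. The distance stays at most $2$.

At a word step, let $J(\ell)$ be the next height. By truncation, $J(\ell)\le J(\ell')\le J(\ell+2)$ in stochastic order. The likelihood ratio of $J(\ell)+2$ with respect to $J(\ell+2)$ is proportional to $W_{t-1}(j-2)/W_{t-1}(j)$, which is nondecreasing by (5). Hence $J(\ell+2)\le J(\ell)+2$ in stochastic order. The quantile coupling gives $J(\ell)\le J(\ell')\le J(\ell)+2$. ∎

### 4.3 A variance bound for runs

Let $\Omega$ be the set of patched runs with root set $\{o\}$ and final height $T$. The *outcome* of a slot step is either "insertion", or the name of the popped token together with whether it is plain. Two members of $\Omega$ are *close* if they have the same ordering and their outcomes differ in at most ten slot steps.

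A *light pair* is a random pair $(\omega,\omega')$ of close members of $\Omega$ such that
$$\mathbb P(\omega=h)\preceq\lambda^{e(h)}/Z^*\qquad\text{for all }h\in\Omega.$$
As with routes, its total mass may be less than one.

**Proposition 2.** *There is a list of $n^{O(1)}$ light pairs such that every $F:\Omega\to\mathbb R$ satisfies*
$$\mathbb E_\nu\operatorname{Var}_\nu(F\mid\text{ordering})\preceq\sum_{\text{list}}\mathbb E\,\big(F(\omega)-F(\omega')\big)^2 .$$

*Proof.* All runs below share one uniform ordering, and all variances are conditional on it. We use one simple fact repeatedly. If two stacks of equal size differ in $m$ positions and undergo the same steps, then at most $m$ outcomes differ.

Write a reference run as $\omega(\ell,U)$, where $\ell$ is its height sequence and $U$ is an independent array of independent variables. The array has a uniform letter for each word step and each stack position, counted from the bottom. It also has a uniform number for each slot step, which selects the position of a possible insertion.

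*Step 1: letters and positions.* The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Apply it to $U$, given $\ell$. Resampling one entry changes at most three stack positions, and both runs have law $\nu$. So these pairs are light.

*Step 2: one height at a time.* It remains to bound the variance of $\phi(\ell)=\mathbb E_UF(\omega(\ell,U))$. Reveal the heights backwards. Given $\ell_{t+1},\dots,\ell_S$, let $\pi$ be the law of $\ell_t$, and let $\psi(j)$ be the conditional mean of $\phi$ when also $\ell_t=j$. Then $\operatorname{Var}\phi=\sum_{t<S}\mathbb E\operatorname{Var}_\pi\psi$. We claim that
$$\operatorname{Var}_\pi\psi\preceq\sum_{d=1,2}\sum_j\min\{\pi(j),\pi(j+d)\}\,\big(\psi(j)-\psi(j+d)\big)^2.\tag{8}$$

This is immediate if step $t+1$ is a slot step or a key step. For a word step, $\pi$ is log-concave along each parity class, by (5). Neighboring masses in its support are within a factor $n^{O(1)}$, by (7). Join any $j<j'$ in the support by steps of length two, followed by at most one step of length one. Every point visited has mass at least $n^{-O(1)}\min\{\pi(j),\pi(j')\}$. Cauchy–Schwarz along these paths gives (8).

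*Step 3: coupling.* Fix $t$ and $d$. Define two height sequences $\ell,\ell'$ as follows.

- At times after $t$ they agree and are drawn from $\nu$.
- At time $t$ they equal $(j,j+d)$ with probability $\min\{\pi(j),\pi(j+d)\}$.
- At earlier times they follow the coupling of Lemma 6.

Put $\omega=\omega(\ell,U)$ and $\omega'=\omega(\ell',U)$, with the same $U$. By Jensen's inequality, the mean of the $d$-th part of (8) is at most $\mathbb E(F(\omega)-F(\omega'))^2$.

*Step 4: interpolation.* For $0\le s\le t+1$, let $h_s$ be the patched run that performs steps $0,\dots,s$ of $\omega'$, changes the height from $\ell'_s$ to $\ell_s$ by a patch, and then performs the remaining steps of $\omega$. Then $h_{t+1}=\omega'$. Put $h_{-1}=\omega$. By Cauchy–Schwarz, it suffices to show that each pair $(h_{s-1},h_s)$ is light.

These two runs have the same stack after step $s-1$, before any patch. Just before step $s+1$ their stacks again have equal size. If $s$ is a slot step or a key step, the stacks can then differ only in the top six positions and in two exchanged positions. If $s$ is a word step, both runs take their letters from the same positions of $U$. The stacks then differ in at most two positions at each end of the word. If $s=0$, the stacks are identical. In every case the runs are close.

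Finally, let $0\le s\le t$ and fix a possible value $h$ of $h_s$. It determines $\ell_s$ and $\ell'_s$. Suppose that it has $m_1$ pops up to step $s$ and $m_2$ pops afterwards. The ordering and the steps of $\omega$ after $s$ agree with $h$ with probability at most $\lambda^{m_2}W_s(\ell_s)/Z^*$. Condition on these and on the value of $\ell'_s$. The coupling is Markovian, so steps $0,\dots,s$ of $\omega'$ agree with $h$ with probability $\lambda^{m_1}/W_s(\ell'_s)$. By (7),
$$\mathbb P(h_s=h)\le\frac{\lambda^{e(h)}}{Z^*}\cdot\frac{W_s(\ell_s)}{W_s(\ell'_s)}\preceq\frac{\lambda^{e(h)}}{Z^*}.$$
The law of $h_{-1}$ is at most $\nu$, so it obeys the same bound. ∎

## 5. Rapid mixing of the edge DERGM

### 5.1 Removing loops and multiple edges

Runs produce multigraphs. We convert these to simple graphs without losing information or changing the number of edges.

Fix $Q\subset[n]$ of size $q=1+k^2+2k(k+1)$, and put $V=[n]\setminus Q$ and $N=n-q$. Name the elements of $Q$
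$$o,\qquad r_{pp'}\ \ (1\le p,p'\le k),\qquad x_{jm},\ y_{jm}\ \ (0\le j\le k,\ 1\le m\le k).$$
Let $R$ consist of $o$ and the $r_{pp'}$. For every $k$-degenerate simple graph on $V\cup R$, fix an orientation with out-degrees at most $k$, and number the out-edges at each vertex from $1$. We transform $\omega\in\Omega$ in two stages.

*Stage 1.* Suppose that several pops in one round have the same name. Their *leader* is the first one that is not plain, or the first one if all are plain. If a plain token other than the leader is popped in slot $p$, and its leader in slot $p'$, rename that token $r_{pp'}$.

The result is a patched run with root set $R$ and the same final stack. It determines $\omega$, since leaders keep their names. Let $M(\omega)$ be its multigraph. Every multiple edge of $M(\omega)$ lies inside $V$ and comes only from tokens that are not plain.

There are $(N+1)^{T+2}$ possible final stacks and $n^{O(1)}$ possible patch data. Put $\mathcal N=k!^N(N+1)^T$. Lemma 4(1) gives
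$$\#\{\omega\in\Omega:M(\omega)=M\}\preceq\mathcal N\qquad\text{for every }M.\tag{9}$$

*Stage 2.* Let $B$ be the simple graph underlying $M(\omega)$; it is $k$-degenerate. The *surplus edges* are the loops and all but one copy of each multiple edge. Replace the $m$-th loop at $v$ by the edge $vx_{0m}$. Replace the $m$-th surplus copy of the $j$-th out-edge of $v$ in $B$ by $vx_{jm}$. Call the new edges *marks*.

The resulting simple graph $\Pi(\omega)$ has $e(\omega)$ edges. It determines $B$, and hence $M(\omega)$.

**Lemma 7.** *Each $\Pi(\omega)$ lies in $\mathcal G_{n,k}$. If $\omega$ and $\omega'$ are close, there is a path of $O(n)$ toggles in $\mathcal G_{n,k}$ from $\Pi(\omega)$ to $\Pi(\omega')$. Each graph on this path has $e(\omega)+O(1)$ edges and determines $M(\omega)$ up to $n^{O(1)}$ choices.*

*Proof.* We first show that the graph is $k$-degenerate whichever endpoint of each surplus edge carries its mark. Order the vertices with $Q$ first and then $v_1,\dots,v_N$.

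A multiple edge with $m$ surplus copies between $v$ and a later vertex uses $m+1$ tokens named $v$, none of them plain. At most one is the key, so at least $m$ were inserted. Charge any marks that these copies place at $v$ to those insertions. Charge every other edge from $v$ to an earlier vertex to the pop of $v$ that produced it. No slot step is charged twice, so $v$ has at most $k$ earlier neighbors.

Now let $\omega$ and $\omega'$ be close. In each round, Stage 1 depends only on the outcomes in that round. So $M(\omega)$ and $M(\omega')$ differ in $O(1)$ edges. Let $B$ and $B'$ be their underlying simple graphs. The path has four phases.

1. Delete the edges of $B\setminus B'$, and the marks of surplus edges absent from $M(\omega')$.
2. For each remaining surplus edge in turn, delete its mark. Then add the mark that it has in $\Pi(\omega')$, with $y_{jm}$ in place of $x_{jm}$.
3. For each of these marks in turn, delete it and add its version with $x_{jm}$.
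4. Add the $O(1)$ missing edges of $\Pi(\omega')$.

Graphs in phases 1 and 4 are subgraphs of an endpoint. Graphs in phases 2 and 3 are $k$-degenerate by the charging argument. All have $e(\omega)+O(1)$ edges.

Suppose that we are told the phase, the surplus edge being moved, and both multiplicities of each edge on which the multigraphs differ. There are $n^{O(1)}$ possibilities for this information. From a graph on the path we then recover $B$ and $B'$. Their fixed orientations decode all the marks, which gives $M(\omega)$. ∎

### 5.2 Vertex labels

Let $\bar f(g)$ be the average of $f$ over all relabelings of $g$.

**Lemma 8.** *We have $\mathbb E_{\mu_0}(f-\bar f)^2\preceq\mathcal E_{\mu_0}(f)$ and $\mathcal E_{\mu_0}(\bar f)\le\mathcal E_{\mu_0}(f)$.*

*Proof.* The second inequality follows from convexity and symmetry.

For the first, fix vertices $u,v$ and draw $g$ from $\mu_0$. As in Lemma 2, delete $O(1)$ edges to isolate some $w\notin\{u,v\}$. Transfer the edges at $u$ to $w$ one at a time, deleting before adding. Then transfer the edges at $v$ to $u$, and then those at $w$ to $v$. Finally restore the initially deleted edges, with $u$ and $v$ exchanged. We end at the image of $g$ under the transposition $(u\,v)$.

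Splitting a vertex into two nonadjacent vertices preserves $k$-degeneracy: place them consecutively in the ordering. So every graph visited is $k$-degenerate. It has $e(g)-O(1)$ edges, and merging the split vertex recovers $g$ up to $n^{O(1)}$ choices. This is therefore a $\mu_0$-route.

Every permutation $\sigma$ is a product of fewer than $n$ transpositions. Lemma 1, Cauchy–Schwarz and the invariance of $\mu_0$ give $\mathbb E(f(g)-f(\sigma g))^2\preceq\mathcal E_{\mu_0}(f)$. Average over $\sigma$ and apply Jensen's inequality. ∎

### 5.3 Proof of Theorem 2

By Lemma 8 we may assume that $f$ is invariant under relabeling.

Since $T=n^2$, at least half of the words of length $T$ over $V\cup\{o\}$ contain each vertex of $V$ at least $k+1$ times. Apply Lemma 4(2) to these words, and add two tokens named $o$ at the bottom of the stack. The resulting runs are reference runs, because $b^{(t)}_\ell\ge\ell$. So each $g\in\mathcal G(V)$ is the output graph of at least $\mathcal N/2$ reference runs.

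By Lemma 2 and symmetry, $1\preceq\mu_0(\mathcal G(V))$. Hence $\mathcal NZ_0\preceq Z^*$. Conversely, $\Pi(\omega)$ has $e(\omega)$ edges and determines $M(\omega)$, so (9) gives $Z^*\preceq\mathcal NZ_0$. In particular,
$$\mu_0(g)\preceq\nu(\text{output graph}=g)\qquad\text{for }g\in\mathcal G(V).\tag{10}$$

Take any light pair, and join its images under $\Pi$ by the path of Lemma 7. By (9), a graph $g$ is visited with probability
$$\preceq\mathcal N\lambda^{e(g)}/Z^*\preceq\mu_0(g).$$
So this path is a $\mu_0$-route. Apply Proposition 2 to $F=f\circ\Pi$, and then Lemma 1. It follows that some ordering $\sigma$ of $V$ satisfies
$$\operatorname{Var}_\nu(F\mid\sigma)\preceq\mathcal E_{\mu_0}(f).$$

Put $\gamma=\mathbb E_\nu(F\mid\sigma)$. A run with output graph $g\in\mathcal G(V)$ has $\Pi(\omega)=g$. The law of the output graph, up to relabeling $V$, does not depend on the ordering. Therefore
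$$\sum_{g\in\mathcal G(V)}\nu(\text{output graph}=g)\,(f(g)-\gamma)^2\le\operatorname{Var}_\nu(F\mid\sigma).$$
With (10), this gives
$$\sum_{g\in\mathcal G(V)}\mu_0(g)\,(f(g)-\gamma)^2\preceq\mathcal E_{\mu_0}(f).$$
By symmetry, the left side is the same for every $V$ of size $n-q$. Lemma 2 now gives $\operatorname{Var}_{\mu_0}f\preceq\mathcal E_{\mu_0}(f)$. This proves Theorem 2, and with it Theorem 1. ∎

## 6. Discussion

For edges together with bounded attractive triangle or shared partner terms, the degeneracy restriction has the computational effect that its proposers intended. The ordinary sampler converges in polynomial time from every start and at every edge density. Proposition 1 shows that this is not true of all statistics.

The result has limits. The exponent $C(k,A)$ is large, and we have not tried to optimize it, so the theorem does not prescribe a practical run length. For negative triangle parameters we obtain a polynomial-time likelihood, but no mixing bound for the toggle chain itself. Finally, applying (4) to $H+\triangle$ gives $\mathbb E_\mu e^{\triangle}\preceq1$. The models covered here therefore have $O(\log n)$ triangles with high probability.

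A linear number of triangles requires a parameter that grows with $n$, and mixing in that regime is a natural next question. Others are to let $k$ grow with $n$ and to include bounded degree-based statistics.

## References

Anari, N., Liu, K., Oveis Gharan, S. and Vinzant, C. (2019). Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. *Proc. STOC*.

Bauer, R., Krug, M. and Wagner, D. (2010). Enumerating and generating labeled $k$-degenerate graphs. *Proc. ANALCO*.

Bhamidi, S., Bresler, G. and Sly, A. (2011). Mixing time of exponential random graphs. *Ann. Appl. Probab.* 21.

Chatterjee, S. and Diaconis, P. (2013). Estimating and understanding exponential random graph models. *Ann. Statist.* 41.

Chen, Y. and Peres, Y. (2026). Mixing time under monotone censoring. arXiv:2609.16515.

Ding, J. and Mossel, E. (2014). Mixing under monotone censoring. *Electron. Commun. Probab.* 19.

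Elvey Price, A., Fang, W. and Wallner, M. (2021). Compacted binary trees admit a stretched exponential. *J. Combin. Theory Ser. A* 177.

Fang, X., Liu, S.-H. and Wang, X. (2026). Mixing time of conditional two star exponential random graphs. arXiv:2609.14335.

Handcock, M. S. (2003). Assessing degeneracy in statistical models of social networks. CSSS Working Paper 39, University of Washington.

Janson, S. and Luczak, M. (2007). A simple solution to the $k$-core problem. *Random Structures Algorithms* 30.

Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* 18.

Karwa, V., Petrović, S. and Bajić, D. (2022). DERGMs: degeneracy-restricted exponential family random graph models. *Network Science* 10. arXiv:1612.03054.

Kemperman, J. H. B. (1982). A Hurwitz matrix is totally positive. *SIAM J. Math. Anal.* 13.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

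Lick, D. R. and White, A. T. (1970). $k$-degenerate graphs. *Canad. J. Math.* 22.

Lu, S. L. and Yau, H.-T. (1993). Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.* 156.

McKay, B. D. and Wormald, N. C. (1990). Uniform generation of random regular graphs of moderate degree. *J. Algorithms* 11.

Pittel, B., Spencer, J. and Wormald, N. (1996). Sudden emergence of a giant $k$-core in a random graph. *J. Combin. Theory Ser. B* 67.

Schweinberger, M. (2011). Instability, sensitivity, and degeneracy of discrete exponential families. *J. Amer. Statist. Assoc.* 106.

Snijders, T. A. B., Pattison, P. E., Robins, G. L. and Handcock, M. S. (2006). New specifications for exponential random graph models. *Sociol. Methodol.* 36.

Van Koevering, K., Benson, A. R. and Kleinberg, J. (2021). Random graphs with prescribed $k$-core sequences: a new null model for network analysis. arXiv:2102.12604.
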